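# The Largest Advantage of Generative Modeling on Multiple Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Training one conditional generative model on $K$ data sources can require fewer samples than training a separate model for each. Wang et al. (2025) quantified this saving by comparing two upper bounds on the average total variation error. Their saving is at most a factor $K$, and it is greatest when the sources coincide. We determine the largest saving that is possible. Consider any model that multi-source training learns at rate $\sqrt{C/n}$, so that $N=C/\epsilon^2$ samples give error $\epsilon$. If the log density ratios between sources are at most $\Delta$, single-source training needs $O(K(e^\Delta+\Delta/\epsilon)N)$ samples, and some models require that many. The largest advantage therefore increases as the sources become less similar. We also prove matching bounds when similarity is measured by Rényi divergence, where a phase transition occurs at order three, by KL divergence, or by total variation. Finally, we give a two-source model with bounded densities in which joint maximum likelihood has error $O(n^{-1/2})$ and every single-source method has worst-case error $\Omega(n^{-1/3})$. Making its two sources identical destroys the faster rate.

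## 1 Introduction

Large generative models are trained on many data sources at once, in the expectation that each source helps with the others. Wang et al. (2025) gave this expectation a statistical form. They bounded the average total variation (TV) error of conditional maximum likelihood estimation (MLE) using a bracketing number, and evaluated the bound for Gaussian, autoregressive and energy-based models. In each case they express the ratio of the multi-source bound to the single-source bound as
$$\sqrt{1-\tfrac{K-1}{K}\beta_{\rm sim}},$$
where $\beta_{\rm sim}\in[0,1]$ is the proportion of shared parameters. Under this formula, joint training saves at most a factor $K$ in samples, never changes the exponent of the rate, and helps most when the sources are identical. Their Appendix F suggests divergences between distributions as a possible model-free substitute for $\beta_{\rm sim}$.

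A ratio of upper bounds does not say what the best single-source method can do. We therefore ask: *given the number of sources and their similarity, how large can the advantage of multi-source training be?*

Our first contribution is a general limit on the advantage (Section 3). We convert any multi-source estimator into an estimator that sees only one source, with no entropy assumption on the model. Two constructions show that the cost of this conversion is unavoidable. In both, the multi-source method is ordinary MLE.

Our second contribution is the largest advantage under four notions of similarity (Section 4). Each entry below is both an upper and a lower bound. The last column treats $K$, $C$ and $\Delta>0$ as constants.

| Similarity of the sources | Largest advantage | Worst-case single-source sample size |
|---|---|---|
| Log density ratio $\le\Delta$ | $\Theta\big(K(e^\Delta+\Delta/\epsilon)\big)$ | $\epsilon^{-3}$ |
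| Rényi divergence of order $\alpha>1$ at most $\Delta$, with $\Delta\ge1$ | $\Theta_\alpha\big(K(e^\Delta N^{1/(\alpha-1)}+\frac1\epsilon\log\frac1\epsilon)\big)$ | $\epsilon^{-2\alpha/(\alpha-1)}$ if $\alpha<3$; $\epsilon^{-3}\log\frac1\epsilon$ if $\alpha\ge3$ |
| KL divergence $\le\Delta$, with $\Delta\ge1$ | $Ke^{\Theta(\Delta N)}$ | $e^{\Theta(1/\epsilon^2)}$ |
| TV distance $\le\eta$ | $\Theta(K)$ if $\eta\le c/N$; infinite if $\eta\ge c'/N$ | $\epsilon^{-2}$; unbounded |

Our third contribution is a fixed model, with one shared parameter and a one-bit source embedding, in which joint training changes the exponent of the rate from $1/3$ to $1/2$ (Section 5).

The main technical difficulty is that a single source cannot imitate the others by rejection sampling, because the density ratios are unknown. Guessing every acceptance decision would cost a factor $1/\epsilon^2$. We instead let the multi-source estimator predict its own next training point, using a mixture of synthetic and reweighted real proposals. The amount left to guess is then proportional to the estimator's cumulative error, which gives the sharp factor $\Delta/\epsilon$.

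## 2 Problem formulation

**Elementary notations.** We write $[K]=\{1,\dots,K\}$ and $a_+=\max\{a,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and a subscript marks any dependence. We identify measures with their densities under a common dominating measure. The affinity $\operatorname{aff}(p,q)=\int\sqrt{pq}$ is multiplicative over products and satisfies $\mathrm{TV}^2\le1-\operatorname{aff}^2$.

The Rényi divergence is $D_\alpha(p\|q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$, and it is nondecreasing in $\alpha$. As usual, $D_1$ is the KL divergence and $D_\infty=\log\operatorname{ess\,sup}p/q$.

### 2.1 Data from multiple sources

The data space $\mathscr X$ is standard Borel, and $K\ge2$. A *model* $\mathcal P$ is a set of tuples $p=(p_1,\dots,p_K)$ of distributions on $\mathscr X$. Wang et al. write $p_k=p_{\phi_k,\psi}(\cdot\,|\,k)$, with a source-specific parameter $\phi_k$ and a shared parameter $\psi$. Every model has this form for a suitable $\psi$.

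The dataset consists of $n$ independent pairs $(x_i,y_i)$, where $y_i$ is uniform on $[K]$ and $x_i\sim p_{y_i}$. We write $S_k$ for the points with label $k$.

### 2.2 Training strategies and their comparison

An estimate $\hat p$ is evaluated by its average TV error
$$\mathcal R(\hat p)=\frac1K\sum_{k=1}^K\mathrm{TV}(\hat p_k,p_k).$$
Estimators are measurable. They may be randomized, may know the model, and need not return a member of it.

**Multi-source training.** A multi-source estimator uses the whole dataset. We say that $\mathcal P$ has *complexity* $C\ge1$ if there are multi-source estimators satisfying
$$\sup_{p\in\mathcal P}\mathbb E\,\mathcal R(\hat p)\le\sqrt{C/n}\qquad\text{for every }n\ge1.\tag{1}$$
Up to logarithms, all three instantiations of Wang et al. have guarantees of this form. Throughout, $\epsilon\in(0,1]$ is the target error and $N=C/\epsilon^2$.

**Single-source training.** A single-source estimator computes each $\hat p_k$ from $S_k$ alone. Let $n^{\rm single}(\epsilon;\mathcal P)$ be the least total sample size at which some such estimator has $\sup_{p\in\mathcal P}\mathbb E\,\mathcal R(\hat p)\le\epsilon$.

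**The largest advantage.** For $\alpha\in[1,\infty]$, define
$$A_\alpha(\Delta)=\sup_{\mathcal P}\frac{n^{\rm single}(\epsilon;\mathcal P)}{N}.$$
The supremum runs over all $K$-source models of complexity $C$ whose members satisfy $D_\alpha(p_j\|p_k)\le\Delta$ for all $j,k$. Define $A_{\rm TV}(\eta)$ in the same way, using the condition $\mathrm{TV}(p_j,p_k)\le\eta$.

## 3 Provable limit on the advantage of multi-source training

### 3.1 Overlap of the source distributions

Our upper bounds use similarity only through the following condition, which is familiar from differential privacy.

**Definition 3.1 (Overlap).** Let $\Lambda\ge1$ and $\eta\ge0$. A tuple $p$ has *$(\Lambda,\eta)$-overlap* if $\int(p_j-\Lambda p_k)_+\le\eta$ for all $j,k\in[K]$.

### 3.2 Guarantee for single-source training

**Theorem 3.2 (Conversion to single-source training, proof in Appendix A.1).** *Let $\hat p^{(i)}$ be a multi-source estimator using $i$ samples, for $1\le i\le n$. Let $\Lambda\ge1$ and let $m\ge16\Lambda n$ be an integer. There are estimators $\tilde p_k$, each using $2m$ samples from source $k$ only, with the following property. For every tuple $p$ with $(\Lambda,\frac1{2n})$-overlap,*
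$$\mathbb E\,\mathcal R(\tilde p)\le12R_n+6e^{-n/4}+210\sqrt{\frac{1+(\log\Lambda)\sum_{i=0}^{n-1}R_i}{m}},$$
*where $R_0=1$ and $R_i=\mathbb E\,\mathcal R(\hat p^{(i)})$ is the multi-source error at $p$.*

The theorem holds for each tuple separately. It therefore also limits the advantage at favorable instances of a large model.

**Corollary 3.3 (Single-source sample size, proof in Appendix A.2).** *There is a universal $c_0>0$ with the following property. If $\mathcal P$ has complexity $C$ and its members have $(\Lambda,c_0/N)$-overlap, then*
$$n^{\rm single}(\epsilon;\mathcal P)\lesssim KN\Big(\Lambda+\frac{\log\Lambda}{\epsilon}\Big).$$

### 3.3 Models attaining the limit

Each term in Corollary 3.3 corresponds to a way in which one source can help another. Let $\epsilon\le1/50$ and $\tau=25\epsilon$. Call the first $\lceil K/2\rceil$ sources *informative* and the others *plain*. The unknown parameter is a shared vector $\psi\in\{\pm1\}^B$.

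A data point has two independent parts. The *signal* $(b,\sigma)\in[B]\times\{\pm1\}$ has the same law at every source:
$$\pi_{\psi,\tau}(b,\sigma)=\frac{1+\tau\sigma\psi[b]}{2B}.\tag{2}$$
The *hint* has a law that depends on the type of the source. Divergences between sources therefore equal those between their hints.

**Proposition 3.4 (Rare hints, proof in Appendix A.3).** *Let $\Lambda\ge1$, $B=\lceil C\Lambda\rceil$ and $w=2\tau^2/C=1250/N$. Let the hint equal $\psi$ with probability $w$ at an informative source and with probability $w/\Lambda$ at a plain source. Otherwise it is blank. Then multi-source MLE satisfies (1), and*
$$n^{\rm single}(\epsilon;\mathcal P)\gtrsim KN\Lambda.$$

**Proposition 3.5 (Noisy hints, proof in Appendix A.3).** *Suppose that either $s=1$ and $\delta\le1/2$, or $s\ge4$ and $\delta=1-2^{-s}$. Assume $\delta\ge1156\tau$. Put $d=\lfloor C\delta/(1156\tau)\rfloor$ and $B=ds$, and split $\psi$ into words $\psi_1,\dots,\psi_d\in\{\pm1\}^s$.*

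*With probability $\tau/\delta$, let the hint be a pair $(t,z)$ with $t$ uniform on $[d]$. Otherwise it is blank. At a plain source, $z$ is uniform on $\{\pm1\}^s$. At an informative source, $z$ is set to $\psi_t$ with probability $\delta$ and is uniform otherwise. Then multi-source MLE satisfies (1), and*
$$n^{\rm single}(\epsilon;\mathcal P)\gtrsim KN\,\frac{s\delta}{\epsilon}.$$

## 4 Instantiations

We now apply these results to specific measures of similarity. The theorems hold for all $K\ge2$, $C\ge1$ and $\epsilon\le\epsilon_0$. The constant $\epsilon_0>0$ is universal, except that it depends on $\alpha$ in Theorem 4.2.

### 4.1 Sources with bounded density ratios

This case includes conditional energy-based models whose energies differ across sources by at most $\Delta/2$ at every point.

**Theorem 4.1 (Largest advantage under bounded density ratios, proof in Appendix B.1).** *For every $\Delta\ge0$,*
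$$A_\infty(\Delta)\asymp K\Big(e^\Delta+\frac\Delta\epsilon\Big).$$

The factor $K$ is thus the true limit exactly when $\Delta=O(\epsilon)$. In that regime, the sources already agree to the order of the target error. For any fixed $\Delta>0$, the largest advantage diverges as $\epsilon\to0$.

### 4.2 Sources with bounded Rényi divergence

**Theorem 4.2 (Largest advantage under Rényi divergence, proof in Appendix B.2).** *For $1<\alpha<\infty$ and $\Delta\ge1$,*
$$A_\alpha(\Delta)\asymp_\alpha K\Big(e^\Delta N^{1/(\alpha-1)}+\frac{\log(1/\epsilon)}\epsilon\Big).$$

Fix $C$ and $\Delta$, and let $\epsilon\to0$. Rare hints give the largest advantage when $\alpha<3$, and noisy hints do so when $\alpha\ge3$. For example, under bounded $\chi^2$-divergence ($\alpha=2$), single-source training can require order $\epsilon^{-4}$ samples where multi-source training requires order $\epsilon^{-2}$.

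### 4.3 Sources with bounded KL divergence or TV distance

**Theorem 4.3 (Largest advantage under KL divergence and TV distance, proof in Appendix B.3).** *For $\Delta\ge1$,*
$$\log\big(A_1(\Delta)/K\big)\asymp\Delta N.$$
*Moreover, $A_{\rm TV}(\eta)\asymp K$ if $\eta\le c_0/N$, and $A_{\rm TV}(\eta)=\infty$ if $\eta\ge1250/N$.*

Closeness in TV therefore limits the advantage only at distance of order $\epsilon^2/C$. Sources can be much closer than the target error while one of them remains indispensable for learning another.

## 5 An example with two sources

The models of Section 3.3 depend on $\epsilon$, and their source types are known. The next model is fixed. The source enters it only through an unknown embedding $\phi\in\{0,1\}$.

**Distribution family.** The shared parameter is an array of signs $\psi=(\psi_{j,t})_{j\ge1,\,t\in[2^j]}$. A data point is $x=(j,t,z,(b_l,\sigma_l)_{l\ge1})$. Under the reference measure, $j\ge1$ has probability $2^{-j}$, and $t$ is uniform on $[2^j]$ given $j$. Independently, each $b_l$ is uniform on $[2^l]$, and $z$ and all $\sigma_l$ are uniform signs. Define the density
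$$p_{\phi,\psi}(x)=\Big(1+\tfrac12\phi z\psi_{j,t}\Big)\prod_{l\ge1}\Big(1+2^{-l-1}\sigma_l\psi_{l,b_l}\Big).\tag{3}$$
These densities lie in $[1/4,5/2]$, and $p_{1,\psi}/p_{0,\psi}\in[1/2,3/2]$.

**Theorem 5.1 (Different sources improve the exponent, proof in Appendix C.1).** *Let $K=2$ and $p_k=p_{\phi_k^*,\psi^*}$. For every $n\ge1$:*

1. *If $\phi^*=(1,0)$, MLE over all $(\phi_1,\phi_2,\psi)$ has $\sup_{\psi^*}\mathbb E\,\mathcal R\lesssim n^{-1/2}$.*
2. *If $\phi^*=(1,0)$, every single-source estimator has $\sup_{\psi^*}\mathbb E\,\mathcal R\gtrsim n^{-1/3}$.*
3. *If $\phi^*=(0,0)$, so that the sources are identical, every multi-source estimator has $\sup_{\psi^*}\mathbb E\,\mathcal R\gtrsim n^{-1/3}$.*

By Corollary 3.3, the exponent in part 2 is exact. The next proposition explains why the analysis of Wang et al. does not detect this separation.

Following their Definition 3.1, let $\mathcal N_{[]}(\epsilon;\mathcal P)$ be the least size of a set of functions on $\mathscr X\times[K]$ such that each member of $\mathcal P$ lies below one of them, with $L^1$ gap at most $\epsilon$ at every source. Let $\mathcal P^{\rm single}$ be the product of the $K$ coordinate projections of $\mathcal P$.

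**Proposition 5.2 (Origin of the factor $K$, proof in Appendix C.2).**

1. *Every model satisfies $\log\mathcal N_{[]}(\epsilon;\mathcal P^{\rm single})\le K\log\mathcal N_{[]}(\epsilon;\mathcal P)$.*
2. *Suppose that $\mathcal P$ has complexity $C$ and contains $(p_k,\dots,p_k)$ for every $p\in\mathcal P$ and $k\in[K]$. Then $n^{\rm single}(\epsilon;\mathcal P)\lesssim KN$.*

By part 1, the ratio of the two bracketing bounds is at least $K^{-1/2}$ for every model. Part 2 concerns models that allow a source to be duplicated, as all three instantiations of Wang et al. do. For those models, the factor $K$ is a valid limit when worst cases over the entire model are compared. Theorem 5.1 shows that such a comparison can hide a polynomial advantage at instances with different sources.

## 6 Related works

**Theory on multi-source training.** The closest work is Wang et al. (2025), which builds on likelihood bounds of Wong and Shen (1995) and Ge et al. (2024). Baxter (2000) and Maurer et al. (2016) divide the cost of a shared representation among tasks. Task diversity is known to help in recovering that representation (Tripuraneni et al., 2020; Cai et al., 2026). Hanneke and Kpotufe (2022) prove limits on adaptive multitask learning, and Wu et al. (2026) study when data mixtures improve scaling laws in regression. We know of no earlier matching bounds on the largest advantage over all density models with a given divergence between sources.

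**Guessing and selection.** Ashtiani et al. (2018) learn mixtures by running a given learner on every assignment of the sample and selecting among the outputs. Hopkins et al. (2022) use a related reduction for agnostic learning. Our conversion follows this outline. Lemma A.1 combines minimum distance selection (Yatracos, 1985; Devroye and Lugosi, 2001) with the principle that roughly $e^{\rm KL}$ proposals suffice to find a typical draw from another law (Harsha et al., 2010). The link between cumulative prediction error and complexity is classical (Yang and Barron, 1999). Our addition is the adaptive proposal scheme and its cost bound, Lemma A.2.

**Rejection sampling and lower bounds.** Block and Polyanskiy (2023) determine the number of proposals needed for approximate rejection sampling under an $f$-divergence constraint, when the density ratio is known. Our term $\Lambda$ has the same origin. The term $(\log\Lambda)/\epsilon$ is the additional cost of not knowing the ratio. The passage from Rényi divergence to overlap is standard (Mironov, 2017), and our lower bounds use the method of Assouad (1983). Noisy hints are a discrete analogue of a classical fact: a curve is estimated faster as an edge than as a smooth density (Korostelev and Tsybakov, 1993).

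## 7 Conclusion and discussion

We determined the largest advantage of multi-source training under four measures of similarity. With bounded density ratios, the factor $K$ can be improved to $K(e^\Delta+\Delta/\epsilon)$ and no further. Parameter sharing and closeness of distributions play different roles. Sharing lets one source inform another, while closeness lets one source imitate another and so limits the gain.

We have assumed equal source proportions. The single-source estimator is a statistical construction, with no claim of computational efficiency. The extremal models are designed for the purpose, and whether practical networks exhibit a polynomial advantage remains open.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.2

We define two runs of the multi-source estimator on simulated data. The *guided* run knows the true tuple and is accurate. The *blind* run uses only samples from source $k$. We bound the KL divergence between the runs, and then select among repetitions of the blind run.

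**Lemma A.1 (Selection among random candidates).** *Let $\Pi$ be a law on distributions. Given independent draws $h_1,h_2,\ldots\sim\Pi$ and $m$ independent samples from a distribution $p$, one can select $\tilde h$ so that, for every law $\Pi^*$,*
$$\mathbb E\,\mathrm{TV}(\tilde h,p)\le6\,\mathbb E_{h\sim\Pi^*}\mathrm{TV}(h,p)+8\sqrt{\frac{2\,\mathrm{KL}(\Pi^*\|\Pi)+3}{m}}.$$

*Proof.* First fix the candidates. Let $p_m$ be the empirical measure and $t_a=\sqrt{\log(2a)/m}$. Choose sets $E_{ab}=E_{ba}$ with $|h_a(E_{ab})-h_b(E_{ab})|=\mathrm{TV}(h_a,h_b)$. Define
$$V=\sup_{a,b}\big(|p_m(E_{ab})-p(E_{ab})|-t_a-t_b\big)_+,$$
$$F(a)=t_a+\sup_b\big\{|h_a(E_{ab})-p_m(E_{ab})|-t_b\big\}\ge0.$$
Hoeffding's inequality gives $\Pr(V>u)\le2(\sum_a(2a)^{-2})^2e^{-2mu^2}\le e^{-2mu^2}$. Hence $\mathbb EV\le m^{-1/2}$. The triangle inequality gives
$$F(a)\le\mathrm{TV}(h_a,p)+2t_a+V,\qquad\mathrm{TV}(h_a,h_b)\le F(a)+F(b).$$
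Select the first candidate whose score $F$ is within $m^{-1/2}$ of the infimum. For every $a$, we have $\mathrm{TV}(\tilde h,h_a)\le2F(a)+m^{-1/2}$, and so
$$\mathbb E\,\mathrm{TV}(\tilde h,p)\le3\,\mathrm{TV}(h_a,p)+4t_a+3m^{-1/2}\le3\,\mathrm{TV}(h_a,p)+8t_a.\tag{4}$$

Now let $G$ be the set of distributions whose TV distance to $p$ is at most twice its mean under $\Pi^*$. Markov's inequality gives $\Pi^*(G)\ge1/2$. We may assume that $H=\mathrm{KL}(\Pi^*\|\Pi)$ is finite. By data processing,
$$H\ge\Pi^*(G)\log\frac1{\Pi(G)}-\log2,$$
so $1/\Pi(G)\le4e^{2H}$. The first index $a$ with $h_a\in G$ has mean $1/\Pi(G)$, and therefore $\mathbb E\log(2a)\le2H+3$. Apply (4) at this index and use Jensen's inequality. ∎

**Splitting the target law.** Fix a source $k$, and put $\ell=\log\Lambda$ and $\eta=1/(2n)$. Given a current estimate $\hat p$, define four probability densities on $\mathscr X\times[K]$:
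$$P=\frac{p_y(x)}K,\qquad Q=\frac{p_k(x)}K,\qquad\hat P=\frac{\hat p_y(x)}K,\qquad\hat Q=\frac{\hat p_k(x)}K.$$
Thus $Q$ is the law of a point from source $k$ with a random label attached. Let $\hat r$ be $\hat P/\hat Q$ clipped to $[1/\Lambda,\Lambda]$. Where $\hat Q=0$, it may take any value in this interval. On a standard Borel space, the density ratios used below have jointly measurable versions, and $\hat r$ can be chosen from $\hat p$ alone.

Put $q=\min\{P,\Lambda Q\}$. Overlap gives $\|P-q\|_1\le\eta$. Define
$$f_0=(1-\Lambda^{-1})\min\{q,\hat P\},\qquad f_1=q-f_0,$$
$$g_0=(1-\Lambda^{-1})\hat P,\qquad g_1=\Lambda^{-1}\hat rQ.$$
The guided run will obtain $f_0$ from synthetic proposals and $f_1$ from real ones. The blind run will use $g_0$ and $g_1$ instead. Let
$$\gamma(a,b)=a\log(a/b)-a+b\ge0,\qquad\Gamma=\int\gamma(f_0,g_0)+\int\gamma(f_1,g_1).$$

**Lemma A.2 (Cost of one simulated point).** *With $u=\|P-\hat P\|_1$ and $v=\|Q-\hat Q\|_1$,*
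$$\Gamma\le10\ell(u+v+\eta)+\eta.$$

*Proof.* The inequality $\log x\le x-1$ gives
$$\gamma(a,b)\le(a-b)\log\frac ab\quad(a\ge b),\qquad\gamma(a,b)\le\frac{(b-a)^2}b\le b-a\quad(a\le b).\tag{5}$$
Since $f_0\le g_0$ and $1-\Lambda^{-1}\le\ell$,
$$\int\gamma(f_0,g_0)\le\ell\int(\hat P-q)_+\le\ell(u+\eta).\tag{6}$$

For the second term, let $\zeta=(Q/\Lambda-P)_+$. Overlap gives $\int\zeta\le\eta$. We can write $q+\zeta=rQ$ with $r\in[1/\Lambda,\Lambda]$, and then $\|rQ-P\|_1\le2\eta$. Also,
$$f_1=\frac q\Lambda+(1-\Lambda^{-1})(q-\hat P)_+,\qquad\frac q\Lambda\le f_1\le\Lambda Q,\qquad\frac Q{\Lambda^2}\le g_1\le Q.\tag{7}$$
Where $f_1\ge g_1$, (5) and (7) give $\gamma(f_1,g_1)\le3\ell(f_1-g_1)$.

Where $f_1<g_1$, we have $f_1+\zeta\ge(q+\zeta)/\Lambda\ge g_1/\Lambda^2$. Hence $g_1-f_1\le2\ell g_1+\zeta$, and (5) gives $\gamma(f_1,g_1)\le2\ell(g_1-f_1)+\zeta$. Combining the two cases,
$$\int\gamma(f_1,g_1)\le3\ell\|f_1-g_1\|_1+\eta.\tag{8}$$

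Clipping ensures $|\hat r\hat Q-\hat P|\le|r\hat Q-\hat P|$ pointwise. Therefore $\|\hat r\hat Q-\hat P\|_1\le\Lambda v+2\eta+u$, and
$$\|\hat rQ-q\|_1\le\Lambda v+\|\hat r\hat Q-\hat P\|_1+u+\eta\le2\Lambda v+2u+3\eta.$$
By (7) and $q\le P$,
$$\|f_1-g_1\|_1\le\Lambda^{-1}\|\hat rQ-q\|_1+u\le2v+3u+3\eta.$$
Substitute this into (8) and add (6). ∎

**The two runs.** Let $x_1,\dots,x_m$ be the first half of the sample from source $k$. A run keeps a list of accepted labeled points, initially empty. When the list has length $i$, the current estimate is $\hat p^{(i)}$ applied to the list, with fresh internal randomness. The initial estimate $\hat p^{(0)}$ is any fixed tuple. Trial $t$ has three steps.

1. Toss a fair coin $\xi\in\{0,1\}$.
2. If $\xi=0$, draw a proposal from $\nu_0=\hat P$. If $\xi=1$, propose $(x_t,y)$ with a uniform label $y$. This proposal has law $\nu_1=Q$.
3. Accept the proposal with probability $f_\xi/(2\Lambda\nu_\xi)$ in the guided run, and $g_\xi/(2\Lambda\nu_\xi)$ in the blind run.

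A run stops after $n$ acceptances or $m$ trials, and returns component $k$ of its current estimate. All acceptance probabilities are at most $1/2$. In the blind run they equal $(1-\Lambda^{-1})/(2\Lambda)$ and $\hat r/(2\Lambda^2)$, so that run requires no knowledge of $p$.

The estimator $\tilde p_k$ repeats the blind run independently on the same $x_1,\dots,x_m$. It then applies Lemma A.1 using the second half of the sample.

**Accuracy of the guided run.** For the analysis, continue the guided run with additional samples until it has $n$ acceptances. Given the past, a trial accepts a point with sub-probability density
$$\frac{f_0+f_1}{4\Lambda}=\frac q{4\Lambda},$$
which does not depend on the past. Hence trials succeed independently with probability $\kappa=\|q\|_1/(4\Lambda)\ge1/(8\Lambda)$. The accepted points are independent with density $q/\|q\|_1\le P/(1-\eta)$.

Since $(1-\eta)^{-n}\le2$, the law of the first $i\le n$ accepted points is at most $2P^{\otimes i}$. Let $R_{i,k}=\mathbb E\,\mathrm{TV}(\hat p^{(i)}_k,p_k)$ under genuine multi-source data, with $R_{0,k}=1$. When the list has length $i$, we obtain
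$$\mathbb Eu\le4R_i,\qquad\mathbb Ev\le4R_{i,k}.\tag{9}$$
Because $m\kappa\ge2n$, a Chernoff bound shows that $m$ trials give fewer than $n$ acceptances with probability at most $e^{-n/4}$. The guided output therefore has expected TV error at most $2R_{n,k}+e^{-n/4}$.

**Divergence between the runs.** Let $H_k$ be the KL divergence of the guided run from the blind run, for the joint law of $x_1,\dots,x_m$ and the entire transcript. In the chain rule, only the acceptance decisions contribute.

For $a,b\le1/2$, the Bernoulli divergence satisfies $\mathrm{kl}(a\|b)\le2\gamma(a,b)$. Indeed, both sides and their derivatives in $a$ vanish at $a=b$, and the second derivatives satisfy $1/(a(1-a))\le2/a$. Since $\gamma$ is homogeneous of degree one, a trial contributes at most $\Gamma/(2\Lambda)$ given the past.

Given the current list and estimate, the expected number of trials until the next acceptance is $1/\kappa\le8\Lambda$. Stopping at trial $m$ only removes nonnegative terms. Lemma A.2 and (9) thus give
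$$H_k\le4\sum_{i=0}^{n-1}\big[10\ell(4R_i+4R_{i,k}+\eta)+\eta\big].$$
Averaging over $k$, and using $n\eta=1/2$ and $R_0=1$, we get
$$\frac1K\sum_kH_k\le2+340\,\ell\sum_{i=0}^{n-1}R_i.\tag{10}$$

**Bounding the average TV error.** Condition on $x_1,\dots,x_m$, and let $\Pi^*$ and $\Pi$ be the conditional laws of the guided and blind outputs. The sample has the same law in both runs. The chain rule and data processing therefore give $\mathbb E\,\mathrm{KL}(\Pi^*\|\Pi)\le H_k$. By Lemma A.1 and Jensen's inequality,
$$\mathbb E\,\mathrm{TV}(\tilde p_k,p_k)\le12R_{n,k}+6e^{-n/4}+8\sqrt{(2H_k+3)/m}.$$
Average over $k$, apply Jensen's inequality again, and insert (10). Since $8\sqrt{680}<210$, the theorem follows. ∎

### A.2 Proof of Corollary 3.3

Let $n=\lceil c_1N\rceil$ and $c_0=1/(4c_1)$, where $c_1$ is a large universal constant. Then $c_0/N\le1/(2n)$. By (1) and $N\ge\epsilon^{-2}$,
$$12R_n+6e^{-n/4}\le\epsilon/3,\qquad\sum_{i<n}R_i\le1+2\sqrt{Cn}\lesssim N\epsilon.$$
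Take $m=\lceil c_2N(\Lambda+\epsilon^{-1}\log\Lambda)\rceil$. For a large universal $c_2$, we have $m\ge16\Lambda n$, and the last term in Theorem 3.2 is at most $\epsilon/3$.

With $4Km$ samples in total, a given source receives fewer than $2m$ points with probability at most $e^{-m/2}\le\epsilon/3$. Return an arbitrary estimate on that event. Otherwise apply Theorem 3.2 to its first $2m$ points. ∎

### A.3 Proofs of Propositions 3.4 and 3.5

**Lemma A.3 (Lower bound for the signal).** *For each $\psi\in\{\pm1\}^B$, let $p_\psi$ have a coordinate with law $\pi_{\psi,\tau}$. Suppose an estimator receives $n$ i.i.d. observations whose laws have affinity at least $1-h$ whenever the parameters differ in one bit. If $nh\le1/8$, then $\mathbb E\,\mathrm{TV}(\hat p,p_\psi)\ge\tau/8$ for uniformly random $\psi$.*

*Proof.* Let $\hat\pi$ be the corresponding marginal of $\hat p$. Let $\hat\psi[b]$ be the sign of $\hat\pi(b,1)-\hat\pi(b,-1)$, with ties broken arbitrarily. Then
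$$\mathrm{TV}(\hat p,p_\psi)\ge\frac12\sum_b\Big|\hat\pi(b,1)-\hat\pi(b,-1)-\frac{\tau\psi[b]}B\Big|\ge\frac\tau{2B}\,\#\{b:\hat\psi[b]\ne\psi[b]\}.$$
The laws of the data at neighboring parameters have TV distance at most $\sqrt{1-(1-h)^{2n}}\le1/2$. Pairing parameters that differ only in bit $b$ shows that this bit is wrong with probability at least $1/4$. ∎

Flipping one bit in (2) gives TV distance $\tau/B$ and affinity at least $1-\tau^2/B$.

A single-source estimator for source $k$ is a function of $n$ i.i.d. observations, each equal to $x_i$ if $y_i=k$ and to a missing-value symbol otherwise. For these observations, $1-\operatorname{aff}$ is $1/K$ times its value for $p_k$.

At least a third of the sources are plain, and $\tau/24>\epsilon$. Consequently, if Lemma A.3 applies at every plain source with a common value of $h$, then
$$n^{\rm single}(\epsilon;\mathcal P)\ge\frac1{8h}.\tag{11}$$
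We also use the inequality $e^{-x}\le(2ex)^{-1/2}$ for $x>0$.

**Proof of Proposition 3.4.** If any hint is nonblank, only the true parameter has positive likelihood. Each sample has a nonblank hint with probability at least $w/2$. Any two members of the model differ by at most $w+\tau\le2\tau$ at each source. Thus MLE has expected error at most
$$2\tau e^{-nw/2}\le\frac{2\tau}{\sqrt{enw}}\le\sqrt{C/n}.$$
At a plain source, flipping a bit gives $1-\operatorname{aff}\le w/\Lambda+\tau^2/B\le2w/\Lambda$. Apply (11) with $h=2w/(K\Lambda)$. ∎

**Proof of Proposition 3.5.** Suppose that a fraction $f$ of the estimated words is wrong. At any source, the hint contributes TV error at most $(\tau/\delta)\delta f$, and the signal contributes at most $\tau f$. Hence $\mathcal R\le2\tau f$.

The likelihood is a product of positive factors, each depending on at most one word. MLE therefore maximizes over each word separately. Condition on all labels, on which hints are blank, and on all hint indices and signal positions. Let $m_t$ be the number of hints with index $t$ from informative sources.

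Let $\rho$ be the affinity between the informative laws of $z$ for two distinct words. Apply Markov's inequality to the square root of the likelihood ratio. Each signal contributes an affinity of at most one. Thus a given wrong value of word $t$ ties or beats the true value with conditional probability at most $\rho^{m_t}$.

- If $s=1$, there is one wrong value, and $\rho=\sqrt{1-\delta^2}\le e^{-\delta^2/2}$.
- If $M=2^s\ge16$, each incorrect symbol has probability $M^{-2}$, so $\rho\le3/M\le M^{-1/2}$. The union bound gives $\min\{1,M^{1-m_t/2}\}\le16\cdot4^{-m_t}$.

In both cases, some wrong value ties or beats the truth with conditional probability at most $16e^{-\delta^2m_t/2}$. The variable $m_t$ is binomial with success probability at least $\tau/(2\delta d)$. Since $1-e^{-\delta^2/2}\ge\delta^2/3$,
$$\Pr(\text{a wrong value of word }t\text{ ties or beats the truth})\le16\exp\Big(-\frac{n\tau\delta}{6d}\Big).\tag{12}$$
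It follows that
$$\mathbb E\,\mathcal R\le32\tau\exp\Big(-\frac{n\tau\delta}{6d}\Big)\le34\sqrt{\frac{\tau d}{\delta n}}\le\sqrt{C/n}.$$

At a plain source, the hint does not depend on $\psi$. Apply (11) with $h=\tau^2/(Kds)$ and use $d\ge C\delta/(2312\tau)$. This gives $n^{\rm single}\gtrsim KCs\delta/\epsilon^3$. ∎

## B Proofs for Section 4

We first record the divergences in the two constructions. All bounds hold for every ordered pair of sources.

**Rare hints.** The ratio of the informative law to the plain law is $\Lambda$ on a nonblank hint and at most one on a blank hint. Since $w\le1/2$, the reverse ratio is at most
$$\frac{1-w/\Lambda}{1-w}\le2-\frac1\Lambda\le\min\{2,\Lambda\}.$$
Consequently, for $1<\alpha<\infty$,
$$D_\infty\le\log\Lambda,\qquad D_\alpha\le\max\Big\{\log2,\frac{\log(1+w\Lambda^{\alpha-1})}{\alpha-1}\Big\},\tag{13}$$
$$D_1\le\max\{\log2,w\log\Lambda\},\qquad\mathrm{TV}\le w.\tag{14}$$

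**Noisy hints.** If $s=1$, the ratio lies in $[1-\delta,1+\delta]$, so $D_\infty\le2\delta$. If $s\ge4$, the ratio equals one on blank hints. It lies in $[2^{-s},2^s]$ on nonblank hints, which have probability at most $2\tau$. In this case,
$$D_\infty\le s\log2,\qquad D_\alpha\le\frac{2\tau\,2^{s(\alpha-1)}}{\alpha-1}.\tag{15}$$

### B.1 Proof of Theorem 4.1

The condition $D_\infty\le\Delta$ gives $(e^\Delta,0)$-overlap, so Corollary 3.3 proves the upper bound.

Proposition 3.4 with $\Lambda=e^\Delta$, together with (13), gives $A_\infty\gtrsim Ke^\Delta$. It remains to prove $A_\infty\gtrsim K\Delta/\epsilon$.

If $\Delta\ge3$, take $s=\lfloor\Delta/\log2\rfloor\ge4$ in Proposition 3.5. Its condition on $\delta$ holds for small $\epsilon_0$. We have $D_\infty\le\Delta$ by (15), and $s\delta\ge\Delta/2$.

If $\Delta<3$, take $s=1$ and $\delta=\Delta/6$. When $\delta\ge1156\tau$, Proposition 3.5 gives the claim. Otherwise $\Delta/\epsilon\lesssim1$, and the bound $A_\infty\gtrsim Ke^\Delta$ suffices. ∎

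### B.2 Proof of Theorem 4.2

Markov's inequality gives
$$\int(p_j-\Lambda p_k)_+\le p_j\{p_j/p_k>\Lambda\}\le(e^\Delta/\Lambda)^{\alpha-1}.$$
Corollary 3.3 therefore applies with $\Lambda=e^\Delta(N/c_0)^{1/(\alpha-1)}$. The upper bound follows because $\log\Lambda\le\epsilon\Lambda+\log(1/\epsilon)$.

For the first term of the lower bound, use Proposition 3.4 with
$$\Lambda=\max\Big\{1,\Big(\frac{e^{(\alpha-1)\Delta}-1}{w}\Big)^{1/(\alpha-1)}\Big\}.$$
By (13), $D_\alpha\le\Delta$. Since $\Delta\ge1$, we have $\Lambda\gtrsim_\alpha e^\Delta N^{1/(\alpha-1)}$.

For the second term, use Proposition 3.5 with $s=\lfloor\log_2(1/\epsilon)/(2(\alpha-1))\rfloor$. If $\epsilon$ is small in terms of $\alpha$, then $s\ge4$ and $\delta\ge1156\tau$. Moreover, (15) gives $D_\alpha\le50\sqrt\epsilon/(\alpha-1)\le\Delta$. Finally, $s\delta\gtrsim_\alpha\log(1/\epsilon)$. ∎

### B.3 Proof of Theorem 4.3

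Under $p_j$, the negative part of $\log(p_j/p_k)$ has mean at most $1/e$. If $D_1\le\Delta$ and $\Delta\ge1$, its positive part therefore has mean at most $2\Delta$. Markov's inequality gives $(e^{2\Delta/\eta},\eta)$-overlap for every $\eta>0$. Corollary 3.3 with $\eta=c_0/N$ yields $\log(A_1/K)\lesssim\Delta N$, since $1/\epsilon\le N$.

Conversely, (14) allows $\Lambda=e^{\Delta/w}$ in Proposition 3.4. Thus $A_1\gtrsim Ke^{\Delta N/1250}$, which proves the lower bound for small $\epsilon_0$.

The condition $\mathrm{TV}\le\eta$ is the same as $(1,\eta)$-overlap. If $\eta\le c_0/N$, Corollary 3.3 and Proposition 3.4, both with $\Lambda=1$, give $A_{\rm TV}\asymp K$. If $\eta\ge1250/N=w$, then (14) allows arbitrarily large $\Lambda$ in Proposition 3.4, so $A_{\rm TV}=\infty$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

For fixed embeddings, the log-likelihood is an absolutely convergent sum of terms, each depending on one bit $\psi_{j,t}$. Hence an MLE exists, and it maximizes over each bit separately given its embeddings.

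**Recovery of the embeddings.** We use the upper-bracket argument of Wang et al. Let $P^*$ be the true joint density, and let $P$ correspond to any $(\phi,\psi)$ with $\phi\ne\phi^*$. At a source with the wrong embedding, the laws of $(j,t,z)$ have TV distance $1/4$. Thus $\mathrm{TV}(P,P^*)\ge1/8$, and $\operatorname{aff}(P,P^*)\le\sqrt{63/64}$.

Fix an integer $J$. In (3), replace the first factor by $3/2$ whenever $j>J$, and replace each factor with $l>J$ by $1+2^{-l-1}$. This gives a function $\bar P\ge P$ with $\int\bar P\le e^{2^{-J}}$. Only finitely many such functions arise. By Cauchy–Schwarz,
$$\int\sqrt{\bar PP^*}\le\sqrt{63/64}+\sqrt{e^{2^{-J}}-1}=:\theta,$$
and $\theta<1$ for a sufficiently large universal $J$. Markov's inequality and a union bound over these functions give
$$\Pr(\hat\phi\ne\phi^*)\le\sum_{\bar P}\Pr\Big(\prod_{i=1}^n\frac{\bar P(x_i,y_i)}{P^*(x_i,y_i)}\ge1\Big)\lesssim\theta^n.$$

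**Part 1.** Level $j$ of (3) has the noisy-hint form with $s=1$, $\delta=1/2$, $d=2^j$ and $\tau=2^{-j-1}$. On the event $\hat\phi=\phi^*$, the error is at most $\sum_j2^{-j}f_j$, where $f_j$ is the fraction of wrong bits at level $j$. The derivation of (12) did not use the particular choice of $d$, so it applies to each bit. Therefore
$$\mathbb E\,\mathcal R\le O(\theta^n)+16\sum_{j\ge1}2^{-j}\exp(-n4^{-j}/24).$$
In the last sum, the terms with $4^j\ge n$ total at most $2n^{-1/2}$. By $e^{-x}\le1/x$, the remaining terms total at most $48n^{-1/2}$.

**Parts 2 and 3.** Let $j\ge1$ be the least integer with $8^j\ge2n$, and fix all bits outside level $j$. In either part, the estimate of source 2 is a randomized function of $n$ independent samples from $p_{0,\psi}$. Only the coordinate $(b_j,\sigma_j)$ depends on the unknown bits.

Lemma A.3 applies with $B=2^j$, $\tau=2^{-j-1}$ and $h=8^{-j}/4$. Since $8^j<16n$, the worst-case error on source 2 is at least $\tau/8\gtrsim n^{-1/3}$. This source has weight $1/2$ in $\mathcal R$. ∎

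### C.2 Proof of Proposition 5.2

For part 1, let $\mathcal B$ be a smallest upper bracket of $\mathcal P$. For each $(b_1,\dots,b_K)\in\mathcal B^K$, form the function $(x,k)\mapsto b_k(x,k)$. Coordinate $k$ of any member of $\mathcal P^{\rm single}$ is coordinate $k$ of some member of $\mathcal P$. These $|\mathcal B|^K$ functions therefore form an upper bracket of $\mathcal P^{\rm single}$.

For part 2, attach independent uniform labels to $m=\lceil4N\rceil$ points from source $k$. The result is a multi-source dataset from $(p_k,\dots,p_k)\in\mathcal P$. Apply the estimator in (1) and average its $K$ components. By convexity, the expected TV error is at most $\epsilon/2$. With $4Km$ samples in total, source $k$ receives fewer than $m$ points with probability at most $e^{-m/2}\le\epsilon/2$. ∎
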